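# One More Period Makes No-wait Scheduling on Daisy Chains PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu, Liu and Wang recently solved no-wait scheduling for time-sensitive networks with a daisy-chain topology when all periods are powers of two: a schedule exists exactly when no port is overloaded. They left general periods open. We show that, in their model, not a single period can be added. For every fixed $r$ that is not a power of two, allowing period $r$ alongside the powers of two makes schedulability PSPACE-complete, with periods written in binary. The problem remains NP-hard when the hyperperiod is polynomially bounded. It is also NP-complete for two periods in any fixed non-integer ratio, when their common scale is part of the input.

We further show that, for a set of periods that is infinite or has a common factor greater than one, the port loads decide schedulability if and only if the set is a divisibility chain. This restriction on the set is needed: the loads also decide schedulability for two periods $p<q$ with $q=p+1$ or $p\mid q+1$.

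## 1 Introduction

Control systems in trains, vehicles and factories exchange periodic data streams under hard deadlines. Time-Sensitive Networking (TSN) lets Ethernet carry such traffic according to a precomputed schedule, and many algorithms have been proposed for computing one [2]. In a *no-wait* schedule [3], a packet is never queued after it has entered the network.

Li, Liu, Liu and Wang [1] studied no-wait schedules for unit-size packets on a *daisy chain*, that is, a line of switches. A necessary condition is the *load test*: at each port, the reciprocals of the periods sum to at most one. They proved that this test is sufficient when all periods are powers of two, and they construct a schedule in time polynomial in the input size and the hyperperiod. They left open whether an efficient algorithm exists for general periods.

There are reasons to hope for one. On a single port, the load test is sufficient for all periods [4]. Moreover, the known hardness results for nearby problems use features that this model lacks.

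- Coloring an interval graph is NP-complete when some vertices are precolored [5], or when each vertex has its own range of allowed colors [6]. Similarly, bufferless scheduling on a line is NP-hard when each packet has its own release time and deadline [7]. In [1], by contrast, the allowed ranges of every stream tile the time axis from a common origin.
- Strictly periodic scheduling [8] and pinwheel scheduling [9] are hard already on one resource, and the latter is PSPACE-complete [10]. Both constrain the gap between consecutive transmissions, which [1] does not.

**Our Contribution.** We prove three results in the model of [1].

1. Fix any $r$ that is not a power of two, for example $r=3$. Schedulability with periods in $\{r\}\cup\{1,2,4,\dots\}$, written in binary, is PSPACE-complete. It is NP-hard even for polynomially bounded hyperperiods (Theorem 4.5). So, unless P = NP, neither the efficient decision procedure nor the scheduling algorithm of [1] extends to one more period.
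2. Fix coprime integers $1<a<b$. Schedulability with the two periods $ga$ and $gb$ is NP-complete, where $g$ is given in unary (Theorem 4.3). This covers, for example, periods of 2 ms and 5 ms on links that forward $g$ packets per millisecond.
3. For a set of periods that is infinite or has a common factor greater than one, the load test is sufficient if and only if the set is a divisibility chain (Theorem 5.3). Outside these two classes there are infinitely many pairs for which it is sufficient although neither period divides the other (Theorem 5.4).

All our hard instances pass the load test. The results concern the periods as given, without rounding.

The main idea is to read the chain from left to right as a program. When a stream ends at a saturated port, its successor must take over its time slots. This kind of propagation is familiar from the hardness proof for circular-arc coloring [11]. The new ingredient is a gadget that uses the extra period to single out certain time slots and to forbid a chosen stream from using them. Streams with power-of-two periods then count these slots in dyadic time intervals, and the counts are enough to evaluate a quantified Boolean formula. Since our ports are only nearly saturated, we find a saturated stretch of time by averaging. A similar averaging step appears in [10].

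**Organization.** Section 2 recalls the system model, and Section 3 gives the notation and two gadgets. Section 4 contains the reductions. Section 5 studies when the load test is sufficient, and Section 6 concludes.

## 2 System Model

We use the model of [1]. There are $n$ switches in a line, and port $\ell$ sends data from switch $\ell$ to switch $\ell+1$. The two directions are independent, so we consider only left-to-right traffic. A port forwards at most one packet per time unit, and every hop takes one time unit.

A packet that never waits uses each port $\ell$ of its route at time $t+\ell-1$, for a single number $t$ called its *layer*. Hence two packets collide exactly when they have the same layer and share a port. A stream of period $p$ must send its $i$-th packet in one of the layers $(i-1)p+1,\dots,ip$. Different packets of a stream may take different positions in their ranges.

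## 3 Notations and Mathematical Modeling

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$. Layers are positive integers, and a *$p$-window* is a set of layers of the form $((i-1)p,\,ip]$. An instance is an explicit list of streams $s$, each with an interval of ports $I_s$ and a period $p_s$. Its *hyperperiod* is the least common multiple of the periods.

A *schedule* gives each stream a set $A_s$ containing exactly one layer of every $p_s$-window, such that distinct streams sharing a port get disjoint sets. A schedule of the first hyperperiod can be repeated forever. Thus a schedule exists if and only if a good coloring in the sense of [1, Theorem 3.1] exists.

The *load* of port $\ell$ is $\sum_{s:\ell\in I_s}1/p_s$. A set $P$ of periods is *safe* if every instance with periods in $P$ and all loads at most one has a schedule. It is *harmonic* if it is totally ordered by divisibility.

For two periods $p\le q$, a *cell* is a nonempty intersection of a $p$-window and a $q$-window. A $p$-window is *split* if it consists of two cells. Given a schedule, a set of layers is *full* at a port if each of its layers is used by a stream through that port.

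### 3.2 Describing an instance as a program

We build instances one port at a time. To *replace* some streams by new ones means to append a port. The replaced streams end just before it, the new streams begin at it, and all other streams continue.

For streams $x,y$ with $p_x\le p_y$, the gadget $\mathsf{Exchange}(x,y)$ has two steps.

1. Replace $x$ by a new stream $y'$ of period $p_y$.
2. Replace $y$ by a new stream $x'$ of period $p_x$.

Afterwards, $x'$ and $y'$ inherit the names $x$ and $y$. The first step does not increase the load, and the second restores it. A port is called *main* unless it was created by the first step of an exchange.

**Lemma 3.1.**

*(a) Let $E$ be a union of consecutive $p_x$-windows that is full before and after $\mathsf{Exchange}(x,y)$. In each $p_x$-window of $E$, the stream $y$ has at most one layer. If it has one, then $x$ and $y$ swap their layers in that window, and otherwise nothing changes there. If $E$ is also a union of $p_y$-windows, then any two swapped layers lie in the same cell.*

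*(b) Conversely, consider a schedule of the ports before the exchange in which $x$ uses every cell that $y$ uses. Swapping their layers in these cells extends the schedule through the exchange.*

*Proof.* (a) The stream $y'$ shares a port with every stream of the initial port except $x$. Since $E$ is full there, $A_{y'}\cap E\subseteq A_x$. Fullness at both ends gives
$$(A_{x'}\sqcup A_{y'})\cap E=(A_x\sqcup A_y)\cap E.$$
In a $p_x$-window of $E$, both $x$ and $x'$ have one layer. So $y$ and $y'$ have equally many layers there, and the only layer available to $y'$ is that of $x$. This proves the description of the swaps.

The swaps preserve the order of the layers of $y$ in $E$. If $E$ is a union of $p_y$-windows, then the $i$-th layers of $y$ and of $y'$ in $E$ both lie in the $i$-th of these windows. Hence they lie in the same cell.

(b) A swap within a cell keeps every packet in its window. At each new port, the new streams use only layers that have been released. ∎

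The second gadget applies when $p-1$ streams of period $p\ge2$, called *guards*, are present. For a stream $y$ of period $q>p$, the gadget $\mathsf{Check}(y)$ runs $\mathsf{Exchange}(x,y)$ once for each guard $x$.

**Lemma 3.2.**

*(a) Let $E$ be an interval that is a union of $p$-windows and also of $q$-windows. Suppose that $E$ is full before and after each exchange of $\mathsf{Check}(y)$. Then $y$ uses no split window of $E$, either before or after the check.*

*(b) Conversely, if $y$ uses no split window, then the schedule extends through the check, and afterwards $y$ still uses none.*

*Proof.* (a) By Lemma 3.1(a), the cells that $y$ uses in $E$ never change, and each guard uses all of them when its turn comes. A guard is untouched until its turn. So before the check, each such cell contains a layer of $y$ and a layer of each of the $p-1$ guards. The cell is therefore a whole $p$-window.

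(b) Every cell used by $y$ is a whole $p$-window, so Lemma 3.1(b) applies to each guard in turn. ∎

## 4 Reduction Design

### 4.1 Baby case: two periods with a common factor

Let $p=ga$ and $q=gb$, where $g\ge2$, $1<a<b$ and $\gcd(a,b)=1$. Each cell $e$ has $gc_e$ layers for an integer $c_e\ge1$. Since $ib\equiv1\pmod a$ for some $i$, there is a split window containing a cell with $c_e=1$.

**Lemma 4.1.** *Suppose that a port carries exactly $ja$ streams of period $p$ and $(g-j)b$ streams of period $q$. Then the former use exactly $jc_e$ layers of each cell $e$, and the latter use the rest.*

*Proof.* The load is one, so every layer is used. Count the layers up to $t$ that are used by streams of period $p$. If $p\mid t$, there are $jat/p=jt/g$ of them. If $q\mid t$, there are $t-(g-j)bt/q=jt/g$. Both ends of a cell are of one of these two kinds. ∎

Our instances start with $g-1$ ports. At port $j$, a new *group* of $a$ streams of period $p$ begins, and its members are called *registers*. Port $j$ also carries all earlier groups and $(g-j)b$ streams of period $q$ that use only this port. By Lemma 4.1, exactly $c_e$ members of each group use the cell $e$.

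We then append clause gadgets. For a list of registers $x_1,\dots,x_b$, possibly with repetitions, the gadget $\mathsf{Clause}(x_1,\dots,x_b)$ replaces the $b$ current streams of period $q$ by new ones $y_1,\dots,y_b$. It then runs $\mathsf{Exchange}(x_i,y_i)$ for $i=1,\dots,b$. Every main port has load one.

**Lemma 4.2.**

*(a) In any schedule, each register uses the same cells throughout the instance. Moreover, for every clause gadget and every cell, some register in the list uses that cell.*

*(b) Suppose that the registers can be colored with $0,\dots,a-1$ so that every group and every list contains all $a$ colors. Then a schedule exists.*

*Proof.* (a) By Lemma 3.1(a), the exchanges preserve cells, and $x_i$ uses every cell that $y_i$ uses. By Lemma 4.1, the streams $y_1,\dots,y_b$ together use every cell.

(b) Give the register of color $c$ in group $j$ the layers $ip+cg+j$, for $i\ge0$. At port $j\le g-1$, every $g$-window then has $g-j$ free layers, which suffices for the streams of period $q$.

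At the start of a clause gadget, the registers still use their initial cells, so each cell $e$ has $c_e$ free layers. A $q$-window consists of the last $\alpha g$ layers of a $p$-window, some whole $p$-windows, and the first $\beta g$ layers of another $p$-window. Here $0\le\alpha,\beta<a$ and $\alpha+\beta\le b$.

Sort the list by color. Since all colors occur, the $\alpha$ highest entries have colors at least $a-\alpha$, so they use the initial part. Likewise, the $\beta$ lowest entries have colors below $\beta$, so they use the final part. Put the corresponding streams $y_i$ into these two parts, and distribute the others over the whole $p$-windows. Now $x_i$ uses every cell that $y_i$ uses, and Lemma 3.1(b) applies. ∎

**Theorem 4.3.** *Fix coprime integers $1<a<b$. For every $g\ge2$, the set $\{ga,gb\}$ is not safe. If $g$ is part of the input, in unary, then schedulability with periods $ga$ and $gb$ is NP-complete, even for instances that pass the load test.*

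*Proof.* For the first statement, append the single gadget $\mathsf{Clause}(x,\dots,x)$. By Lemma 4.2(a), $x$ would have to use both cells of a split window, which is impossible.

The problem is in NP because each stream has at most $b$ packets per hyperperiod. For hardness, we reduce from Not-All-Equal 3SAT [12]. Given a formula with $N$ variables, add to each clause its copy with all literals negated. The resulting formula $\varphi$ is satisfiable if and only if the original has a not-all-equal assignment. Every satisfying assignment of $\varphi$ gives each clause both a true and a false literal.

Let $g=aN+2$. One group consists of registers $d_j$, for $j\in\mathbb Z_a$. For every $j\in\mathbb Z_a$ and every variable $v$, there is another group, two of whose members are named $[v]_j$ and $[\neg v]_j$. For every $j$ and every clause $\lambda_1\vee\lambda_2\vee\lambda_3$ of $\varphi$, append a gadget with the list
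$$[\lambda_1]_j,\ [\lambda_2]_j,\ [\lambda_3]_j,\quad d_i\ \ (i\notin\{j,j+1\}).$$
This list has $a+1\le b$ entries, and we pad it by repeating one of them.

Suppose that a schedule exists, and take a cell $e$ with $c_e=1$. Exactly one $d_j$ uses $e$. For this $j$ and each $v$, at most one of $[v]_j$ and $[\neg v]_j$ uses $e$. By Lemma 4.2(a), every clause has a literal $\lambda$ such that $[\lambda]_j$ uses $e$. Making these literals true satisfies $\varphi$.

Conversely, take a satisfying assignment. Give $d_j$ color $j$. Give $[\lambda]_j$ color $j$ if $\lambda$ is true and color $j+1$ otherwise, and complete each group with the missing colors. Every list then contains all colors, so Lemma 4.2(b) gives a schedule. ∎

*Remark 1.* For periods 4 and 6, omitting the first port of the counterexample leaves eleven streams on seven ports. The streams of period 4 have routes $[1,7],[1,1],[3,3],[5,5],[7,7]$. Those of period 6 have routes $[1,2],[2,7],[1,4],[4,7],[1,6],[6,7]$. The loads alternate between $1$ and $11/12$, and no schedule exists.

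### 4.2 General case: one period added to the powers of two

Now fix a period $r$ that is not a power of two. Let $\rho\ge3$ be its largest odd divisor, and put $\theta=(\rho-1)/\rho$. We first encode quantified formulas in a counting problem, and then encode that problem by streams.

Consider *frames* numbered $0,1,2,\dots$. An *$h$-run* is a set of frames $\{ih,\dots,ih+h-1\}$. A *quota system* consists of

- a finite alphabet $\Sigma$;
- a power of two $T$ with $T\equiv1\pmod\rho$;
- a list of *quotas* $(J,h,m)$, where $J\subseteq\Sigma$, the number $h\ge2$ divides $T$, and $m\ge0$ is written in unary.

A labeling of some frames by letters of $\Sigma$ is *valid* if, for each quota $(J,h,m)$, every $h$-run contains at most $m$ frames with labels in $J$.

We start from a formula
$$\Phi=\exists\mathbf w\ \forall u_K\exists v_K\cdots\forall u_1\exists v_1\ \psi ,$$
where $\mathbf w$ is a block of variables and $\psi$ is in 3-CNF. Deciding whether $\Phi$ is true is PSPACE-complete [13]. The case $K=0$ is 3SAT.

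**Lemma 4.4.** *From $\Phi$, one can compute in polynomial time a quota system with the following properties.*

*(a) If $\Phi$ is true, then in every $T$-run the frames not divisible by $\rho$ have a valid labeling.*

*(b) If some set of at least $\theta(T-1)+1$ frames of a $T$-run has a valid labeling, then $\Phi$ is true.*

*Moreover, if $K=0$, then $T$ is polynomial in the size of $\Phi$.*

*Proof.* A *word* has one bit for each variable of $\Phi$, two selector bits $s_0,s_1$, and a flag bit $f_{\beta,\lambda}$ for each $\beta\in\{0,1\}$ and each literal $\lambda$. Let $B>1$ be the least power of two with $B\equiv1\pmod\rho$. Let $L$ be the least power of $B$ that is at least the number of these bits. Put
$$D=\theta L(B-1),\qquad T=LB^{K+1}.$$
Then $D$ is an integer with $D\ge L$, and we pad words to length $D$.

For $k\in[K+1]$, call an $LB^k$-run a *node of level $k$*. The nodes inside a $T$-run form a complete $B$-ary tree. The alphabet consists of a blank $\bot$ and the triples $(k,j,\gamma)\in[K+1]\times[D]\times\{0,1\}$. A frame labeled $(k,j,\gamma)$ declares that bit $j$ of the word at its level-$k$ node is $\gamma$. The first quotas are the following.

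- **(Q1)** A $T$-run has at most $\theta(L-1)+1$ blanks. For each $k$ and $j$, a node of level $k$ has at most one frame labeled $(k,j,0)$ or $(k,j,1)$.

They allow at most
$$\theta(L-1)+1+D(1+B+\dots+B^K)=\theta(T-1)+1 \tag{1}$$
labeled frames in a $T$-run. So a labeling as in (b) meets all of them with equality, and it defines a word at every node.

Conversely, any choice of words can be written on the frames not divisible by $\rho$. A node of level $k$ contains at least $\theta(LB^k-1)\ge D(1+\dots+B^{k-1})$ such frames, so we can write the words level by level, starting at level 1. A $T$-run contains at most $\theta(T-1)+1$ such frames. By (1), the remaining ones can all be labeled $\bot$.

We can therefore state the other quotas as conditions on words. Below, $\beta$ ranges over $\{0,1\}$. A variable is *outside $k$* if it belongs to $\mathbf w$ or is $u_i$ or $v_i$ with $i>k$.

- **(Q2)** Every word satisfies $\psi$. Every word of level $k\le K$ also satisfies the clauses $s_\beta\to(u_k=\beta)$ and $(s_\beta\wedge\lambda)\to f_{\beta,\lambda}$, for all literals $\lambda$.
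- **(Q3)** For $k\in[K]$, at most $B-1$ children of a node of level $k+1$ have $s_\beta=0$.
- **(Q4)** Let $k\in[K]$, and let $\lambda$ be a literal on a variable outside $k$. Among the statements "$\lambda$ is false at this node of level $k+1$" and "$f_{\beta,\lambda}=1$ at its $i$-th child", for $i\in[B]$, at most one holds.

Each of these conditions is a quota. A clause with $c$ distinct literals says that at most $c-1$ of the labels falsifying them occur in a node. Conditions (Q3) and (Q4) directly bound the number of certain labels in an $LB^{k+1}$-run. The system has polynomial size, and $T=LB$ if $K=0$.

Let $\Phi_1=\psi$ and $\Phi_{k+1}=\forall u_k\exists v_k\,\Phi_k$. For (b), we show by induction that every word of level $k$ satisfies $\Phi_k$. For $k=1$, this is (Q2). Take a node of level $k+1$ and a value $\beta$. By (Q3), some child has $s_\beta=1$, and hence $u_k=\beta$. If a literal $\lambda$ on a variable outside $k$ is true at this child, then $f_{\beta,\lambda}=1$ there, so (Q4) makes $\lambda$ true at the parent. Thus the child and the parent agree outside $k$. The child satisfies $\Phi_k$ and $\beta$ was arbitrary, so the parent satisfies $\Phi_{k+1}$. At the root, this shows that $\Phi$ is true.

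For (a), call an assignment *winning* if it satisfies $\Phi_1,\dots,\Phi_{K+1}$. If $\Phi$ is true, one exists. Given a winning assignment, $k$ and $\beta$, there is a winning assignment that agrees with it outside $k$ and has $u_k=\beta$: choose the remaining variables in the order of their quantifiers.

Give the root a winning assignment and proceed downwards. At a node of level $k+1$, give two children the assignments just described for $\beta=0$ and $\beta=1$, and set $s_\beta=1$ at the respective child. The other children copy the assignment of their parent. Set all other selectors to zero, and put $f_{\beta,\lambda}=s_\beta\wedge\lambda$ in every word. Then (Q2)–(Q4) hold. ∎

We can now prove the main result.

**Theorem 4.5.** *Fix a positive integer $r$ that is not a power of two. Schedulability on a daisy chain with periods in $\{r\}\cup\{1,2,4,\dots\}$, written in binary, is PSPACE-complete, even for instances that pass the load test. It is NP-hard even if, in addition, the hyperperiod is polynomial in the number of streams.*

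*Proof.* A nondeterministic algorithm can guess a schedule of one hyperperiod layer by layer. It stores the current layer and, for each stream, whether its current window has been served. By Savitch's theorem, the problem is in PSPACE.

For hardness, take the quota system of Lemma 4.4. Let $q$ be the least power of two that is a multiple of $r/\rho$ and satisfies
$$\lfloor q/r\rfloor\ \ge\ |\Sigma|+1+\sum_{(J,h,m)}m .$$
Identify frame $t$ with the $q$-window $(tq,(t+1)q]$. Split windows always refer to the periods $r$ and $q$. The boundary between frames $t-1$ and $t$ lies inside a split window exactly when $\rho\nmid t$.

The first port carries three kinds of streams.

- There are $r-1$ guards of period $r$.
- There are $\lfloor q/r\rfloor$ *lanes*, each a set of streams of total load $1/q$. For each quota $(J,h,m)$, there are $m$ lanes that each consist of a *pointer* of period $hq$ and further streams of periods $2q,4q,\dots,hq$. Every other lane is a single stream of period $q$. We name one of these $z$, and one of them $y_\sigma$ for each $\sigma\in\Sigma$.
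- For each $i\in[\kappa]$ such that the $i$-th binary digit of $q/r$ after the point is 1, there is a *filler* of period $2^iq$. The parameter $\kappa$ is chosen below.

The load of this port is
$$\frac{r-1}{r}+\frac{\lfloor 2^\kappa q/r\rfloor}{2^\kappa q}\ \in\ \Big(1-\frac1{2^\kappa q},\,1\Big]. \tag{2}$$
All streams other than the guards are called *carriers*. A *token* is a layer of a split window that is used by a carrier.

For a carrier $y$ of period $q$ and other distinct carriers $\tau_1,\dots,\tau_m$, let $\mathsf{Test}(y;\tau_1,\dots,\tau_m)$ be the sequence
$$\mathsf{Exchange}(y,\tau_1),\dots,\mathsf{Exchange}(y,\tau_m),\ \mathsf{Check}(y),\ \mathsf{Exchange}(y,\tau_m),\dots,\mathsf{Exchange}(y,\tau_1).$$
The rest of the instance is the following program.

1. Run $\mathsf{Check}(z)$. Then run $\mathsf{Test}(z;c)$ for every carrier $c$ other than $z$ and $y_\bot$.
2. Replace all the streams $y_\sigma$ at once by new streams of period $q$ with the same names.
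3. For each quota $(J,h,m)$, with pointers $\tau_1,\dots,\tau_m$, and each $\sigma\in J$, run $\mathsf{Test}(y_\sigma;\tau_1,\dots,\tau_m)$.

Every main port has the load (2), so the instance passes the load test. There are at most $M=M_0+(r+1)\kappa$ main ports, where $M_0$ is their number without fillers and is polynomial in the size of $\Phi$. Choose the least $\kappa$ with $2^\kappa\ge\rho TM$. Then $2^\kappa$ is polynomial in $T$ and $M_0$, so the reduction takes polynomial time. The hyperperiod divides $\rho2^\kappa q$, which is polynomially bounded when $K=0$. Both hardness statements now follow from the next two claims.

**Claim 4.6.** *If the instance has a schedule, then $\Phi$ is true.*

*Proof.* By (2), each main port leaves fewer than $\rho$ of the first $\rho2^\kappa q$ layers unused. These layers form $2^\kappa/T\ge\rho M$ consecutive intervals of $\rho T$ frames each. Hence one of these intervals, say $E$, is full at every main port. It is a union of $r$-windows, and from now on we work inside it.

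By Lemma 3.1(a), exchanging a carrier $y$ of period $q$ with a carrier $\tau$ swaps their layers in the frames that $\tau$ visits. In particular, the set of these frames does not change. By Lemma 3.2(a), $y$ holds no token just before or just after $\mathsf{Check}(y)$. The check involves no other carrier, and the last $m$ exchanges of a test undo the swaps of the first $m$. So every test returns each token to the carrier that held it.

If $c$ held a token at the start of $\mathsf{Test}(z;c)$, then $z$ would hold it at the check. Step 1 therefore shows that all tokens belong to $y_\bot$. In particular, each frame contains at most one token. Since $E$ is full, Step 2 preserves the union of the layers of the streams $y_\sigma$. Label each frame containing a token by the letter $\sigma$ such that $y_\sigma$ holds this token after Step 2.

This labeling is valid. Indeed, take a quota $(J,h,m)$ and a frame labeled $\sigma\in J$. One of the $m$ pointers of the quota visits this frame, since otherwise $y_\sigma$ would still hold the token at the check in Step 3. Each pointer visits only one frame of each $h$-run.

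It remains to count the labeled frames. Every split window of $E$ contains a token, because the guards use only $r-1$ of its layers. The first frame of $E$ is a multiple of $\rho T$, and $T\equiv1\pmod\rho$. So the boundary between the first two $T$-runs of $E$ lies in a split window, and one of these two runs contains its token. That run also contains $\theta(T-1)$ tokens coming from its $T-1$ inner frame boundaries. By Lemma 4.4(b), $\Phi$ is true. ∎

**Claim 4.7.** *If $\Phi$ is true, then the instance has a schedule.*

*Proof.* By Lemma 4.4(a), the frames not divisible by $\rho$ have a valid labeling. We begin with the first port.

Give the guards the nonzero residue classes modulo $r$. Each frame contains at least $\lfloor q/r\rfloor$ multiples of $r$. Give one of them to each lane, and give the first one to $y_\bot$. The free layer of a split window is its last layer. Hence frame $t$ contains a token exactly when $\rho\nmid t$, and all tokens belong to $y_\bot$.

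Place the fillers greedily in order of increasing period. This succeeds because a $2^iq$-window contains at least $\lfloor2^iq/r\rfloor$ multiples of $r$. That number is exactly the demand of the lanes and of the fillers with periods up to $2^iq$.

For each quota $(J,h,m)$ and each $h$-run, choose one frame of the run for each of the $m$ pointers, so that all frames with labels in $J$ are chosen. A pointer with chosen frame $t$ takes the layer of its lane in that frame. The other stream of period $2^iq$ in its lane takes the lane's layers in the frames $t'\equiv t+2^{i-1}\pmod{2^i}$ of the run. These sets partition the run and give each stream one layer per window.

We now extend the schedule through the program. In an exchange between two carriers, the cells are the frames, and the first stream uses all of them. So Lemma 3.1(b) always applies. By Lemma 3.2(b), it suffices to ensure that a stream holds no token when it is checked. As before, each test then returns all tokens to their holders.

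In Step 1, no carrier involved holds a token. In Step 2, permute the layers within each frame so that the token of a frame labeled $\sigma$ goes to $y_\sigma$. Finally, consider a check of $y_\sigma$ in Step 3. In a frame visited by a pointer of the test, $y_\sigma$ holds a layer taken from a pointer, which is not a token. Any other frame is not labeled $\sigma$, so $y_\sigma$ holds no token there either. ∎

This completes the proof of Theorem 4.5. ∎

## 5 When the Load Test Suffices

Our positive results use the balanced interval coloring theorem [14, Theorem 1]. It states that, for every $d$, a finite family of intervals can be colored with $d$ colors so that at each point the numbers of intervals of any two colors differ by at most one.

The first lemma is the argument of [1] with halving replaced by division into $d$ parts. Giles and Hajek [15] obtained an analogous result for nested periods in a single packet switch.

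**Lemma 5.1.** *Every harmonic set is safe.*

*Proof.* We use induction on the number of distinct periods in the instance. With one period $p$, at most $p$ routes meet at any port, so the routes can be properly colored with $p$ colors.

Otherwise, let $p$ and $q=dp$ be the two largest periods. Take a balanced $d$-coloring of the streams of period $q$. Suppose that a port carries $y$ such streams, and that its other streams have load $\mu$. Then $y/d\le p(1-\mu)$, and the right side is an integer. So each color class has at most $p(1-\mu)$ members at this port.

It follows that class $j$, with its period changed to $p$, passes the load test together with all streams of period less than $q$. By induction, this instance has a schedule. Use its first $p$ layers in the $j$-th $p$-window of every $q$-window. ∎

**Lemma 5.2.** *If $p<q$, $p\nmid q$ and $m\ge8q^3$, then $\{p,q,m\}$ is not safe.*

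*Proof.* Start with $p-1$ guards of period $p$ and a queue of $\lfloor m/p\rfloor$ streams of period $m$. Put $h=\lceil m/q\rceil$, and note that $h\le\lfloor m/p\rfloor$. Repeat the following round $\lceil q/p\rceil$ times.

1. Replace the first $h$ streams of the queue by one stream $y$ of period $q$.
2. Run $\mathsf{Check}(y)$.
3. Replace $y$ by $h$ new streams of period $m$, which join the back of the queue.

Every original stream of period $m$ is replaced in some round. There are $1+(p+1)\lceil q/p\rceil\le4q$ main ports, each with load in $(1-2/m,1]$.

Suppose that a schedule exists. Each main port leaves fewer than $2pq$ of the first $pqm$ layers unused, and $4q\cdot2pq<m$. So some $pq$-window $E$ is full at all main ports. Since $p\nmid q$, it contains a split window. One layer of this window belongs to an original stream of period $m$. When that stream is replaced, fullness forces $y$ to take this layer, which contradicts Lemma 3.2(a). ∎

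**Theorem 5.3.** *Let $P$ be a set of periods that is infinite or satisfies $\gcd(P)>1$. Then $P$ is safe if and only if it is harmonic.*

*Proof.* Sufficiency is Lemma 5.1. If $P$ is not harmonic, it contains $p<q$ with $p\nmid q$. Apply Lemma 5.2 if $P$ is infinite, and Theorem 4.3 with $g=\gcd(p,q)$ if $\gcd(P)>1$. ∎

The hypothesis on $P$ cannot be dropped.

**Theorem 5.4.** *Let $2\le p<q$. If $q=p+1$ or $p\mid q+1$, then $\{p,q\}$ is safe.*

*Proof.* First let $q=p+1$. By the load test, a port carries either at most $p$ streams or exactly $p+1$ streams of period $q$. For $i\in[p]$, the $i$-th $q$-window consists of a cell $L_i$ of size $p+1-i$ followed by a cell $R_i$ of size $i$. The $p$-windows in the first $pq$ layers are $L_1$, the sets $R_i\cup L_{i+1}$, and $R_p$.

We give each stream of period $p$ a *rank* in $[p]$, and each stream of period $q$ a rank in $\{\frac12,\frac32,\dots,p+\frac12\}$. A stream uses $L_i$ if its rank is at least $i$, and $R_i$ if its rank is at most $i$. It then uses exactly one cell of each of its windows. It suffices to ensure that, at every port, no cell has more users than layers. The layers of each cell can then be assigned by interval coloring.

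Sweep the line from left to right, treating one start or end of a stream at a time, with ends first at each switch. We maintain a half-integer $\gamma$, initially $\frac12$, and the following invariant whenever at most $p$ streams are present. No present stream has rank $\gamma$, and rounding the present ranks to integers in the direction of $\gamma$ gives distinct elements of $[p]$. The invariant implies that at most $i$ ranks are $\le i$ and at most $p+1-i$ ranks are $\ge i$, as required.

The end of a stream preserves the invariant. If a stream starts while fewer than $p$ are present, give it a rank other than $\gamma$ that rounds to an unused integer. If it starts while $p$ are present, then all $p+1$ streams have period $q$, and we give it rank $\gamma$. Now each half-integer rank occurs once, so the cell capacities are respected. The next event is the end of a stream. Setting $\gamma$ to its rank restores the invariant.

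Now let $q=kp-1$ with $k\ge2$. A port with $p$ streams of period $p$ carries nothing else. At a port with $x<p$ such streams, the load test allows at most $k(p-x)-1$ streams of period $q$. On each maximal stretch of ports with $x<p$, add a dummy interval covering the stretch. Take a balanced $k$-coloring of the dummy and the streams of period $q$ in the stretch, in which the dummy has color $k$. At each port, every class has at most $p-x$ members, and class $k$ has at most $p-x-1$ real members.

Change the period of class $k$ to $p-1$. Together with the streams of period $p$, it passes the load test. By the first part, whose proof also covers the pair $\{1,2\}$, these streams have a schedule on $p(p-1)$ layers.

For each $i\in[p]$, insert $k-1$ new $p$-windows after the first $(i-1)p$ original layers, and count them as part of the $i$-th $(p-1)$-window. This is possible because
$$(i-1)(p-1)\le(i-1)p\le i(p-1).$$
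The old $p$-windows remain $p$-windows, and the $(p-1)$-windows become $q$-windows. In the $j$-th new window of each insertion, schedule class $j$ together with the streams of period $p$. At most $p$ of these meet at any port, so interval coloring completes the schedule. ∎

*Remark 2.* Theorem 5.4 shows that $\{2,3\}$, $\{3,4\}$ and $\{3,8\}$ are safe. By Theorem 4.3, none of these pairs stays safe when both periods are doubled.

## 6 Conclusion

The powers of two form a maximal set of periods for the results of [1]. Adding any other period makes the load test insufficient and the decision problem PSPACE-complete. Among sets of periods that are infinite or have a common factor greater than one, the load test is sufficient exactly for the harmonic ones. Two questions remain open. One is to classify the finite safe sets with greatest common divisor one. The other is whether the problem for arbitrary periods stays PSPACE-hard when the periods are written in unary.
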